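# Optimal Generalization Bounds for Multi-Label Learning via Label Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

For multi-label learning with an $\ell_2$ Lipschitz loss and a Frobenius norm constraint, the classical generalization bound is $O(\sqrt{c/n})$, where $c$ is the number of labels and $n$ is the sample size. Zhang & Zhang (2024) stated label-independent bounds of order $\widetilde O(1/\sqrt n)$ for $\ell_2$ and $\ell_\infty$ Lipschitz losses. Those statements are false in general, and we determine the optimal bounds that replace them. We prove logarithm-free vector-contraction inequalities that exploit the invariance of a loss under renaming of the labels, with no convexity or smoothness. For such losses, the Frobenius bound improves to

$$\widetilde O\Big(\min\Big\{\sqrt{c/n},\ c^{1/8}n^{-3/8},\ n^{-1/4}\Big\}\Big),$$

and no algorithm can do better in any of the three regimes. More generally, we find the optimal rate, up to logarithms, for every $\ell_p$ Lipschitz condition, every $\ell_{2,q}$ constraint and every number of groups of interchangeable labels. This includes losses with no symmetry.

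## 1. Introduction

A multi-label learner assigns a set of labels to each instance. In large tagging and annotation tasks, the number of candidate labels can exceed the number of training examples. A generalization bound is useful there only if it depends very weakly on the number of labels.

Such bounds usually come from vector-contraction inequalities. For an $\ell_2$ Lipschitz loss and linear predictors, the inequality of Maurer (2016) gives $O(c/\sqrt n)$ when the weights of each label are constrained separately (the *decoupling case*). It gives $O(\sqrt{c/n})$ under a joint Frobenius constraint (a *coupling case*). Both bounds are trivial once $c\ge n$.

The main theorems of Zhang & Zhang (2024), their Theorems 3.7 and 3.17, assert the rate $\widetilde O(1/\sqrt n)$ for all $\ell_2$ and $\ell_\infty$ Lipschitz losses. Schliserman & Koren (2024) observed that the $\ell_2$ statement needs a further assumption and asked whether that assumption must be smoothness. In fact both statements fail for the surrogate Subset loss (Proposition 3.3). Thus we do not improve the asserted rate, which is unattainable. We improve the valid bounds for the same problem and prove that the result is optimal.

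Our starting point is that the usual evaluation metrics do not depend on the names of the labels. We measure this by the number $m$ of groups within which labels are interchangeable. Every loss admits $m=c$, while the surrogate Hamming, Subset and Ranking losses have $m=1$. The contributions are as follows.

- We prove vector-contraction inequalities for arbitrary bounded function classes. For $\ell_2$ Lipschitz losses with $m=1$, the sum of the complexities of the components is replaced by its **square root**, with no logarithmic factor.
- We derive uniform generalization bounds for all $\ell_p$ Lipschitz losses in the decoupling and coupling cases. Under a Frobenius constraint and $p=2$, they give $\widetilde O((m/n)^{1/4})$ for any number of labels.
- We prove matching lower bounds, valid for every algorithm and all $n,c,m,p,q$. In the decoupling case with $p=2$, they match up to an absolute constant when $c\ge n$, and up to $O(\log^{1/4}(enc))$ always.

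Section 2 fixes the setting. Sections 3 and 4 state the upper and lower bounds. Section 5 compares them with earlier work, Section 6 discusses their scope, and Section 7 concludes. Complete proofs are in the appendix.

## 2. Preliminaries

Throughout, $[n]=\{1,\dots,n\}$, $1/\infty=0$ and $\lambda=\log(enc)$. The letter $C$ denotes an absolute constant that may change between lines, and $C_p$ depends only on $p$. The usual measurability conditions are assumed.

### 2.1. Multi-Label Learning

The dataset $D=\{(x_i,y_i)\}_{i\in[n]}$ is drawn i.i.d. from a distribution $P$ on $\mathcal X\times\{\pm1\}^c$. Let $\mathcal F$ be a class of functions $f=(f_1,\dots,f_c):\mathcal X\to\mathbb R^c$, and let $\mathcal F_j=\{f_j:f\in\mathcal F\}$. For a loss $L:\mathbb R^c\times\{\pm1\}^c\to\mathbb R_+$, put

$$R(f)=\mathbb E L(f(x),y),\qquad \widehat R_D(f)=\frac1n\sum_{i=1}^nL(f(x_i),y_i),\qquad R^*=\inf_{f\in\mathcal F}R(f).$$

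The loss function class is $\mathcal L=\{(x,y)\mapsto L(f(x),y):f\in\mathcal F\}$.

To describe norm constraints, let $\mathcal G$ be a class of functions $\mathcal X\to[-A,A]$ that is closed under multiplication by numbers in $[0,1]$. For $q\in[1,\infty]$, define

$$\mathcal F_q(\mathcal G)=\{(a_1g_1,\dots,a_cg_c):g_j\in\mathcal G,\ a_j\ge0,\ \|a\|_q\le\Lambda\}.$$

The class $\mathcal G$ may consist of networks with learned features. The basic example is the kernel class

$$\mathcal W_q=\big\{x\mapsto(\langle w_j,\phi(x)\rangle)_{j\in[c]}:\ \big\|(\|w_j\|_2)_{j\in[c]}\big\|_q\le\Lambda\big\},\qquad \sup_x\|\phi(x)\|_2\le A. \tag{1}$$

Here $q=\infty$ is the decoupling case and $q=2$ is the Frobenius constraint.

### 2.2. Evaluation Metrics and Label Symmetry

**Definition 2.1 (Label symmetry).** A loss is *$m$-symmetric* if $[c]$ can be partitioned into at most $m$ groups such that $L(\pi v,\pi y)=L(v,y)$ for all $v,y$ and every coordinate permutation $\pi$ that preserves each group.

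Every loss is $c$-symmetric. For any base loss $\ell$, the following are $1$-symmetric.

- **Hamming loss:** $\frac1c\sum_j\ell(y_jv_j)$.
- **Subset loss:** $\max_j\ell(y_jv_j)$.
- **Ranking loss:** the average of $\ell(v_j-v_{j'})$ over pairs with $y_j=1$ and $y_{j'}=-1$.
- **Rank-weighted loss:** $\sum_r\alpha_r\ell_{(r)}$, where $\alpha_r\ge0$ and $\ell_{(1)}\ge\dots\ge\ell_{(c)}$ are the sorted values of $\ell(y_jv_j)$.

The last family contains trimmed losses, which in general are neither convex nor smooth. If $\ell$ is $1$-Lipschitz, its $\ell_2$ Lipschitz constant is at most $\|\alpha\|_2$, while its $\ell_\infty$ constant can be $\|\alpha\|_1$. Attaching label-dependent costs with $m$ distinct values to these examples gives $m$-symmetric losses.

### 2.3. Complexity Measures

**Definition 2.2 (Rademacher and Gaussian complexity).** For a real-valued class $\mathcal H$ and points $D=(z_1,\dots,z_n)$, let

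$$\hat{\mathfrak R}_D(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\epsilon_ih(z_i),\qquad \hat{\mathfrak G}_D(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\xi_ih(z_i),$$

with independent uniform signs $\epsilon_i$ and independent standard Gaussians $\xi_i$. The worst-case Rademacher complexity is $\widetilde{\mathfrak R}_n(\mathcal H)=\sup_D\hat{\mathfrak R}_D(\mathcal H)$.

One always has $\hat{\mathfrak G}_D\le\sqrt8\,\widetilde{\mathfrak R}_n$ (Lemma B.1).

**Definition 2.3 (Covering number).** $\mathcal N_\infty(\gamma,\mathcal H,D)$ is the least number of $\ell_\infty$ balls of radius $\gamma$ in $\mathbb R^n$ that cover $\{(h(z_i))_{i}:h\in\mathcal H\}$.

The *projection function class* is $\mathcal P(\mathcal F)=\{(j,x)\mapsto f_j(x):f\in\mathcal F\}$.

## 3. Generalization Bounds Based on Label Symmetry

We treat $\ell_2$ Lipschitz losses first, and then all $\ell_p$ norms and all constraints.

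**Assumption 3.1.** For all $f\in\mathcal F$ and all $j,x,y$, we have $|f_j(x)|\le B$ and $L(f(x),y)\le M$, where $B,M>0$.

**Assumption 3.2.** The loss is $m$-symmetric, with $m\in[c]$, and $|L(v,y)-L(v',y)|\le\mu\|v-v'\|_p$ for all $v,v',y$.

With $m=c$ and $p\in\{2,\infty\}$, these are the assumptions of Zhang & Zhang (2024).

### 3.1. Generalization Bounds for $\ell_2$ Lipschitz Loss

#### 3.1.1. The Basic Bound and an Obstruction

For $p=2$, Maurer (2016) gives

$$\hat{\mathfrak R}_D(\mathcal L)\le\sqrt2\,\mu\sum_{j=1}^c\hat{\mathfrak R}_D(\mathcal F_j). \tag{2}$$

The dependency on $c$ cannot simply be deleted.

**Proposition 3.3.** *For every $n$ there is a problem with $c=2n$, the class $\mathcal W_\infty$ and the Subset hinge loss, such that Assumptions 3.1 and 3.2 hold with $B=\mu=m=1$, $M=2$ and every $p$, and*

$$\sup_{f}\big(R(f)-\widehat R_D(f)\big)\ge1/2\quad\text{almost surely}.$$

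*Proof.* Let $\phi(x)=x$ be uniform on the standard basis of $\mathbb R^{2n}$, let $y=(1,\dots,1)$, and let $\Lambda=A=1$. Put $w_j=-e_j$ if $e_j$ is absent from the sample, and $w_j=0$ otherwise. The loss $\max_j(1-f_j(x))_+$ equals $1$ at observed inputs and $2$ at the others. The latter have probability at least $1/2$. □

Theorems 3.7 and 3.17 of Zhang & Zhang (2024) would bound this gap by $O(\log^2n/\sqrt n)$. Both rest on their inequality (11), $\widetilde{\mathfrak R}_{nc}(\mathcal P(\mathcal F))\le B/\sqrt{nc}$, whose derivation moves a supremum outside an expectation.

#### 3.1.2. Tighter Bounds for $\ell_2$ Lipschitz Loss

Define

$$\Gamma=\min\Big\{B,\ \lambda\sqrt c\,\widetilde{\mathfrak R}_{nc}(\mathcal P(\mathcal F))+\frac Bn\Big\}. \tag{3}$$

**Lemma 3.4.** *Let $\mathcal F$ be any class, and let Assumptions 3.1 and 3.2 hold with $p=2$. For every dataset $D$,*

$$\hat{\mathfrak R}_D(\mathcal L)\le C\mu\,(mB\Gamma)^{1/4}\sqrt{\sum_{j=1}^c\hat{\mathfrak G}_D(\mathcal F_j)}\ \le\ C\mu\,m^{1/4}\sqrt{B\sum_{j=1}^c\hat{\mathfrak G}_D(\mathcal F_j)}.$$

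*Proof Sketch.* By symmetry, two score vectors can be compared after sorting. We split the sorted difference into dyadic layers. The number of coordinates in a layer is controlled by a smoothed counting function, which is additive over the labels. Whether the layer is nonempty is controlled by a cover of $\mathcal P(\mathcal F)$. Interpolating between the two gives a geometric series. □

**Theorem 3.5.** *Under the conditions of Lemma 3.4, for any $0<\delta<1$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$R(f)\le\widehat R_D(f)+C\mu\,(mB\Gamma)^{1/4}\sqrt{\sum_{j=1}^c\hat{\mathfrak G}_D(\mathcal F_j)}+3M\sqrt{\frac{\log(2/\delta)}{2n}}.$$

*For $\mathcal F=\mathcal W_\infty$, the middle term can be replaced by*

$$C\mu\Lambda A\sqrt c\,\min\Big\{1,\ \sqrt{\frac cn},\ \lambda^{1/4}\Big(\frac mn\Big)^{1/4}\Big(\frac cn\Big)^{1/8},\ \Big(\frac mn\Big)^{1/4}\Big\}. \tag{4}$$

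*Proof Sketch.* Insert Lemma 3.4 into the standard Rademacher bound, and evaluate the complexities of $\mathcal W_\infty$. □

*Remark 3.6.* The factor $\mu\Lambda A\sqrt c$ is the natural scale of the loss in the decoupling case. For a $1$-symmetric loss normalized like the Hamming loss, with $\mu=1/\sqrt c$, bound (4) is $O(\Lambda An^{-1/4})$. It has no dependency on $c$, even logarithmic, whereas (2) gives $O(\Lambda A\sqrt{c/n})$. The second bound in Lemma 3.4 uses only complexities on the observed sample.

### 3.2. Generalization Bounds for $\ell_p$ Lipschitz Loss

#### 3.2.1. The Decoupling Case

The contraction inequality changes form at $p=3/2$.

**Lemma 3.7.** *Let Assumptions 3.1 and 3.2 hold, and put $\bar G=\frac1c\sum_j\hat{\mathfrak G}_D(\mathcal F_j)$. Then*

$$\hat{\mathfrak R}_D(\mathcal L)\le C_p\,\mu c^{1/p}\times\begin{cases}(mB\bar G^2)^{1/3},&1\le p<3/2,\\[2pt] (mB\bar G^2)^{\frac1{2p}}\,\Gamma^{1-\frac3{2p}},&3/2<p<\infty.\end{cases}$$

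*Proof Sketch.* The layers are those of Lemma 3.4. Fine layers dominate when $p<3/2$, and the layer at scale $\Gamma$ dominates when $p>3/2$. □

#### 3.2.2. General Norm Constraints

For $p,q\in[1,\infty]$ and $N>0$, define

$$\Psi_p(k,m,N)=\max_{0<\gamma\le\min\{1,\sqrt{k/N}\}}\gamma\,\min\Big\{1,\frac{m}{N\gamma^3}\Big\}^{\frac1{2p}},\qquad \Phi_{p,q}(c,m,N)=\max_{k\in[c]}k^{\frac1p-\frac1q}\,\Psi_p(k,m,N). \tag{5}$$

**Theorem 3.8.** *Let $p,q\in[1,\infty]$ and $\mathcal F\subseteq\mathcal F_q(\mathcal G)$, where $\widetilde{\mathfrak R}_n(\mathcal G)\le A/\sqrt N$ for some $1\le N\le n$. Let Assumptions 3.1 and 3.2 hold. Then $\hat{\mathfrak R}_D(\mathcal L)\le C\lambda^4\mu\Lambda A\,\Phi_{p,q}(c,m,N)$ for every $D$. Consequently, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$R(f)\le\widehat R_D(f)+C\lambda^4\mu\Lambda A\,\Phi_{p,q}(c,m,N)+3M\sqrt{\frac{\log(2/\delta)}{2n}}.$$

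*For $\mathcal F=\mathcal W_q$, one can take $N=n$.*

*Proof Sketch.* Order the components by their coefficients and split them into blocks of sizes $1,2,4,\dots$. A version of Lemma 3.7 for functions with few nonzero components handles each block. The label matchings of the blocks are then merged. □

*Remark 3.9.* For $p\ge3/2$, the first maximum in (5) is attained at the largest $\gamma$. In particular,

$$\Phi_{2,2}(c,m,n)=\min\Big\{1,\ \sqrt{\frac cn},\ \Big(\frac mn\Big)^{1/4}\Big(\frac cn\Big)^{1/8},\ \Big(\frac mn\Big)^{1/4}\Big\},\qquad \Phi_{2,\infty}=\sqrt c\,\Phi_{2,2}.$$

For $1$-symmetric $\ell_2$ Lipschitz losses on $\mathcal W_2$, the comparison is as follows, omitting $\mu\Lambda A$ and logarithms.

| Number of labels | Maurer's bound, or the trivial bound | Theorem 3.8 |
|---|---|---|
| $c\le n^{1/3}$ | $\sqrt{c/n}$ | $\sqrt{c/n}$ |
| $n^{1/3}\le c\le n$ | $\sqrt{c/n}$ | $c^{1/8}n^{-3/8}$ |
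| $c\ge n$ | $1$ | $n^{-1/4}$ |

## 4. Lower Bounds for Multi-Label Learning

The rate (5) cannot be improved by a different analysis or a different algorithm.

**Theorem 4.1.** *Let $p,q\in[1,\infty]$, $n,c\ge1$ and $m\in[c]$. Consider $\mathcal F=\mathcal W_q$, with $\phi$ the identity on the ball of radius $A$ in $\mathbb R^d$ and $d\ge2^{19}n$. There is a bounded loss satisfying Assumption 3.2 with the following property. For every possibly randomized algorithm, whose output $\hat f$ may be any function $\mathcal X\to\mathbb R^c$, some distribution $P$ gives*

$$\mathbb ER(\hat f)-R^*\ge2^{-19}\mu\Lambda A\,\Phi_{p,q}(c,m,n).$$

*The same lower bound holds for $\mathbb E\sup_{f\in\mathcal F}(R(f)-\widehat R_D(f))$ under some $P$.*

*Proof Sketch.* Divide $k$ labels into about $\min\{k,m/\gamma\}$ cells, which the loss can distinguish by group and by score level. Perturb the scores by order $\gamma$ at each of about $\gamma^{-2}$ inputs. The label vectors read hidden signs from these perturbations through majority votes. A code spreads each sign over all cells, so that a Lipschitz loss can recover it. There are at least $4n$ signs, and a sample reveals at most $n$ of them. □

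*Remark 4.2.* Theorems 3.8 and 4.1 determine the worst-case uniform deviation and minimax excess risk of $\mathcal W_q$ within $O(\lambda^4)$. For $p=2$ and $q=\infty$, bound (4) reduces the gap to $O(\lambda^{1/4})$. The gap is an absolute constant if $c\ge n$ or $c^3\le m^2n$.

*Remark 4.3.* Let $m=1$ and $\theta=1/q-1/p\ge0$. For a given $\gamma$, the best $k$ in (5) is $\lceil n\gamma^2\rceil$. The resulting expression is within a factor $2$ of a piecewise power function of $\gamma$, whose maximum lies at $n^{-1/2}$, $n^{-1/3}$ or $1$. Hence

$$\sup_c\Phi_{p,q}(c,1,n)\asymp n^{-\min\left\{\frac12,\ \frac{1+\theta}3,\ \theta+\frac1{2p}\right\}}.$$

For $\theta<0$ the supremum is infinite. Thus a label-independent $\widetilde O(1/\sqrt n)$ bound holds for all such losses exactly when $1/q-1/p\ge1/2$.

## 5. Comparison with Related Work

For $\ell_2$ Lipschitz losses, Lei et al. (2015) and Maurer (2016) obtained $O(\sqrt{c/n})$ under a Frobenius constraint, and Wu & Zhu (2020) applied this approach to multi-label losses. Feldman (2016) and Schliserman & Koren (2024) proved dimension-dependent lower bounds for convex losses without symmetry, the latter for balls around a reference matrix. For balls centered at zero and a fixed Lipschitz function that does not see the labels, Magen & Shamir (2023) found a dimension-free sample complexity, which is exponential in the inverse squared accuracy. Zhang & Zhang (2025) work with smooth base losses. Theorem 3.8 gives a polynomial rate for label-dependent, nonsmooth and nonconvex losses. In the present setting, smoothness is therefore not necessary for a logarithmic dependency on $c$.

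For $\ell_\infty$ Lipschitz losses, Lei et al. (2019), Foster & Rakhlin (2019) and Reeve & Kabán (2020) use sup-norm covers of the components or of the projection class, as do Zhang & Zhang (2024). Our use of such covers follows these papers and Srebro et al. (2010). At $p=\infty$ the rate (5) does not involve $m$, and we claim no new upper bound there.

Several other ingredients have known origins. Lemma B.3(i) is Maurer's replacement argument with an additive slack. Gaussian comparison was used for contraction by Bartlett & Mendelson (2002). The distance between sorted vectors is a one-dimensional Wasserstein distance, and controlling such distances by smoother linear statistics is a theme of Rio (2009) and Vayer & Gribonval (2023). The lower bound borrows nearly orthogonal codes from Feldman (2016), and Lipschitz extension from separated outputs from Magen & Shamir (2023). To our knowledge, the contraction inequalities, the rates (5) for symmetric losses and the matching construction are new.

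## 6. Discussion

Our bounds are optimal over all losses with a given Lipschitz constant and a given number of groups. A particular loss can be easier. For example, the Hamming loss has rate $O(1/\sqrt n)$ on $\mathcal W_\infty$ by scalar contraction. The hard losses of Theorem 4.1 are nonconvex and depend on the parameters, so that theorem makes no assertion about convex losses.

We have not optimized the factor $\lambda^4$ in Theorem 3.8. We do not know whether the factor $\lambda^{1/4}$ in the middle regime of (4) can be removed.

## 7. Conclusion

Label symmetry yields vector-contraction inequalities that remain informative when labels outnumber examples. Together with the lower bounds, they determine, up to logarithms, what Lipschitz continuity and symmetry guarantee for multi-label learning under group norm constraints.

## A. Appendix Outline

- Appendix B collects standard facts and develops a comparison tool.
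- Appendix C proves one multiscale inequality and deduces all the upper bounds.
- Appendix D proves the lower bound.

## B. Preliminaries

We use the following published facts.

**(F1)** If the loss takes values in $[0,M]$, then with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy $R(f)\le\widehat R_D(f)+2\hat{\mathfrak R}_D(\mathcal L)+3M\sqrt{\log(2/\delta)/(2n)}$. Also $\mathbb E\sup_f(R(f)-\widehat R_D(f))\le2\mathbb E\hat{\mathfrak R}_D(\mathcal L)$ (Mohri et al., 2018, Theorem 3.3 and its proof).

**(F2)** If centered Gaussian vectors $X,Y$ satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\max_sX_s\le\mathbb E\max_sY_s$ (Sudakov–Fernique; Wainwright, 2019, Chapter 5).

**(F3)** If $Z_1,\dots,Z_u$ are $a$-Lipschitz functions of one standard Gaussian vector, then $\mathbb E\max_jZ_j\le\max_j\mathbb EZ_j+a\sqrt{2\log u}$ (Gaussian concentration and the sub-Gaussian maximal inequality; Wainwright, 2019, Chapter 2).

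**(F4)** $\mathbb E|\epsilon_1+\dots+\epsilon_r|\ge\sqrt{r/2}$ (Szarek, 1976).

**(F5)** Let $\mathcal H$ take values in $[-B,B]$ on $n$ points $D$, and let $0<\gamma\le B$. Let $u$ be the largest number of these points for which there are levels $s_i$ such that every sign pattern $\sigma$ has an $h\in\mathcal H$ with $\sigma_i(h(z_i)-s_i)\ge\gamma/4$ at all of them. Then $\log\mathcal N_\infty(\gamma,\mathcal H,D)\le Cu\log^2(2nB/\gamma)$ (Anthony & Bartlett, 1999, Theorem 12.8; for $u=0$ one ball suffices).

**Lemma B.1.** *Let $\mathcal H$ take values in $[-B,B]$, and let $D$ consist of $n$ points. Then $\hat{\mathfrak G}_D(\mathcal H)\le\sqrt8\,\widetilde{\mathfrak R}_n(\mathcal H)$, and for $0<\gamma\le B$,*

$$\log\mathcal N_\infty(\gamma,\mathcal H,D)\le\frac{Cn\,\widetilde{\mathfrak R}_n(\mathcal H)^2}{\gamma^2}\log^2\frac{2nB}\gamma. \tag{6}$$

*Proof.* We first show that every $a\in\mathbb R^n$ satisfies

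$$\mathbb E\sup_h\sum_i\epsilon_ia_ih(z_i)\le\sqrt{8n}\,\|a\|_2\,\widetilde{\mathfrak R}_n(\mathcal H). \tag{7}$$

Assume $s=\|a\|_2/\sqrt n>0$. Put $r_i=\lfloor a_i^2/s^2\rfloor+1$, so that $\sum_ir_i\le2n$. Let the $S_i$ be independent sums of $r_i$ uniform signs. By (F4), $|a_i|\le\sqrt2s\,\mathbb E|S_i|$.

The left side of (7) is convex and even in each $a_i$, hence nondecreasing in $|a_i|$. Since $S_i$ has the law of $\epsilon_i|S_i|$, Jensen's inequality bounds it by $\sqrt2s\,\mathbb E\sup_h\sum_iS_ih(z_i)$. This expectation is an unnormalized Rademacher average on at most $2n$ points. Adding points cannot decrease such an average, so splitting into two halves bounds it by $2n\widetilde{\mathfrak R}_n(\mathcal H)$. This proves (7).

Taking $a_i=|\xi_i|$ and averaging proves the first assertion. Taking $a$ to be the indicator of the $u$ points in (F5) gives $u\gamma/4\le\sqrt{8nu}\,\widetilde{\mathfrak R}_n(\mathcal H)$. Together with (F5), this proves (6). □

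Fix $D$. The complexity $\hat{\mathfrak R}_D(\mathcal L)$ is the supremum of its values over finite subclasses, and all our upper bounds are monotone in the class. **We therefore assume that $\mathcal F$ is finite when proving contraction inequalities.**

**Definition B.2 (Cost).** For maps $U_1,\dots,U_n$ from $\mathcal F$ to a Euclidean space, define

$$w(U)=\frac1n\mathbb E\max_{f}\sum_i\langle\boldsymbol\xi_i,U_i(f)\rangle,$$

where the $\boldsymbol\xi_i$ are independent standard Gaussian vectors. For a family $\rho=(\rho_i)_{i\in[n]}$ of functions $\mathcal F\times\mathcal F\to\mathbb R_+$, let $\operatorname{cost}(\rho)$ be the infimum of $\varepsilon+w(U)$ over all $\varepsilon\ge0$ and $U$ with

$$\rho_i(f,f')\le\varepsilon+\|U_i(f)-U_i(f')\|_2\qquad\text{for all }i,f,f'. \tag{8}$$

The cost is monotone and positively homogeneous. A family bounded by a constant $\varepsilon$ has cost at most $\varepsilon$.

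**Lemma B.3.**

*(i) If $|\psi_i(f)-\psi_i(f')|\le\rho_i(f,f')$ for all $i,f,f'$, then $\frac1n\mathbb E\max_f\sum_i\epsilon_i\psi_i(f)\le2\operatorname{cost}(\rho)$.*

*(ii) For finitely many families, $\operatorname{cost}(\sum_s\rho^s)^{2/3}\le\sum_s\operatorname{cost}(\rho^s)^{2/3}$.*

*Proof.* (i) Take $\varepsilon,U$ as in (8). Put $X_i(f)=a\langle\boldsymbol\xi_i,U_i(f)\rangle$, where $a=1/\mathbb E|\xi_1|\le2$. Then $\mathbb E|X_i(f)-X_i(f')|=\|U_i(f)-U_i(f')\|_2$. For any $u:\mathcal F\to\mathbb R$,

$$\begin{aligned}\mathbb E\max_f\big(\epsilon_i\psi_i(f)+u(f)\big)&=\tfrac12\max_{f,f'}\big(\psi_i(f)-\psi_i(f')+u(f)+u(f')\big)\\&\le\tfrac\varepsilon2+\tfrac12\mathbb E\max_{f,f'}\big(|X_i(f)-X_i(f')|+u(f)+u(f')\big)\\&=\tfrac\varepsilon2+\mathbb E\max_f\big(X_i(f)+u(f)\big).\end{aligned}$$

The last step drops the absolute value by exchanging $f$ and $f'$, and uses the symmetry of $X_i$. Applying this for $i=1,\dots,n$, conditionally on the other variables, gives the bound $\varepsilon/2+aw(U)$.

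(ii) Take $t_s>\operatorname{cost}(\rho^s)$ and corresponding $\varepsilon_s,U^s$ with $\varepsilon_s+w(U^s)\le t_s$. Put $\alpha_s=t_s^{2/3}/\sum_{s'}t_{s'}^{2/3}$ and $U_i=\bigoplus_s\alpha_s^{-1/2}U^s_i$. By Cauchy–Schwarz, (8) holds for $\sum_s\rho^s$ with this $U$ and $\varepsilon=\sum_s\varepsilon_s$. Moreover,

$$\varepsilon+w(U)\le\sum_s\alpha_s^{-1/2}t_s=\Big(\sum_st_s^{2/3}\Big)^{3/2}.$$

Let each $t_s$ decrease to $\operatorname{cost}(\rho^s)$. □

## C. Generalization Bounds for Lipschitz Loss

### C.1. A Multiscale Inequality

The *type* of label $j$ at example $i$ is $\tau_{ij}=(\text{group of }j,\ y_{ij})$. There are at most $2m$ types. Define

$$\mathsf d_i(f,f')=\min_\pi\big\|\big(f_j(x_i)-f'_{\pi(j)}(x_i)\big)_{j\in[c]}\big\|_p,$$

where $\pi$ ranges over the permutations that preserve the types at example $i$. Such a permutation fixes $y_i$ and preserves the groups. Assumption 3.2 thus gives $|L(f(x_i),y_i)-L(f'(x_i),y_i)|\le\mu\,\mathsf d_i(f,f')$. By Lemma B.3(i),

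$$\hat{\mathfrak R}_D(\mathcal L)\le2\mu\operatorname{cost}(\mathsf d). \tag{9}$$

Call a number $\Gamma_0>0$ *admissible* if

$$\log\mathcal N_\infty(\gamma,\mathcal P(\mathcal F),[c]\times D)\le n\Gamma_0^2/\gamma^2\qquad\text{for all }\gamma\ge\Gamma_0.$$

If the components are bounded by $B$, the left side vanishes for $\gamma\ge B$. Hence every $\Gamma_0\ge B$ is admissible.

**Lemma C.1.** *Let the components of $\mathcal F$ be bounded by $B$, let $\Gamma_0$ be admissible, and let $G>0$. Suppose that one of the following holds:*

*(a) $k=c$ and $G\ge\frac1c\sum_j\hat{\mathfrak G}_D(\mathcal F_j)$;*

*(b) each $f\in\mathcal F$ has at most $k$ nonzero components, and $G\ge\max_j\hat{\mathfrak G}_D(\mathcal F_j\cup\{0\})+B\sqrt{2\log(c)/n}$.*

*For $p\in[1,\infty]$, put*

$$\kappa(\gamma)=\min\Big\{1,\frac{\Gamma_0}\gamma\Big\},\qquad\omega(\gamma)=\frac{G\sqrt{mB}}{\gamma^{3/2}},\qquad h(\gamma)=\gamma\,\kappa(\gamma)^{1-\frac1p}\min\{\kappa(\gamma),\omega(\gamma)\}^{\frac1p}.$$

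*Then*

$$\operatorname{cost}(\mathsf d)\le Ck^{1/p}\Big(\sum_{s\ge1}h(2^{-s}B)^{2/3}\Big)^{3/2}. \tag{10}$$

*Proof.* Given $i,f,f'$, write $v=f(x_i)$ and $v'=f'(x_i)$. Within each type, sort both vectors in decreasing order. Let $\Delta\in\mathbb R^c$ be the difference of the sorted vectors. Then $\mathsf d_i(f,f')\le\|\Delta\|_p$, and $\Delta$ has at most $2k$ nonzero entries. Sorting does not increase $\ell_\infty$ distances, so $\|\Delta\|_\infty\le\|v-v'\|_\infty\le2B$.

For $0<\gamma\le B$, define two families by

$$\Pi^\gamma_i(f,f')=\#\{r:|\Delta_r|>2\gamma\},\qquad I_i^\gamma(f,f')=\mathbf 1\{\Pi_i^\gamma(f,f')>0\}.$$

**Step 1: We show that $\operatorname{cost}(I^\gamma)\le\kappa(\gamma)$.** The bound $1$ is immediate, so let $\gamma\ge\Gamma_0$. Take a minimal $\gamma$-cover of $\mathcal P(\mathcal F)$, of size $u$, and assign to each $f$ a ball $\nu(f)\in[u]$ that contains it. If $\nu(f)=\nu(f')$, then $\|v-v'\|_\infty\le2\gamma$ and $I_i^\gamma(f,f')=0$. Thus (8) holds with $\varepsilon=0$ and $U_i(f)=e_{\nu(f)}/\sqrt2$. By (F3),

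$$w(U)\le\sqrt{\log(u)/n}\le\Gamma_0/\gamma.$$

**Step 2: We bound $\Pi^\gamma$ by a smoothed counting function.** Let $\vartheta(a,t)=\min\{1,(a-t)_+/\gamma\}$, so that

$$\mathbf 1\{a>t+\gamma\}\le\vartheta(a,t)\le\mathbf 1\{a>t\}.$$

Work in $L_2(\{\text{types}\}\times\mathbb R)$, with counting measure on the first factor. Let $\varphi(a,\tau)$ be the function equal to $\vartheta(a,\cdot)-\vartheta(0,\cdot)$ on the copy of $\mathbb R$ indexed by $\tau$, and zero on the others. Define

$$U_i(f)=\sum_{j=1}^c\varphi(f_j(x_i),\tau_{ij}).$$

Only finitely many vectors $\varphi(\cdot,\cdot)$ occur, so they lie in a Euclidean subspace.

Fix a type. Let $F(t)$ and $F'(t)$ count the entries of $v$ and $v'$ of this type that exceed $t$. Let $V(t)$ be $U_i(f)-U_i(f')$ on the corresponding copy of $\mathbb R$. Then $V(t)\ge F(t+\gamma)-F'(t)$. For the sorted entries of this type,

$$\#\{r:v'_{(r)}\le t<v_{(r)}-\gamma\}=\big(F(t+\gamma)-F'(t)\big)_+\le V(t)_+.$$

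Integrating over $t$ gives $\sum_r(v_{(r)}-v'_{(r)}-\gamma)_+\le\int V_+$. Add the same inequality with $v$ and $v'$ exchanged, and sum over the types. Each $V$ is supported in $[-2B,B]$, so Cauchy–Schwarz yields

$$\gamma\,\Pi_i^\gamma(f,f')\le\sum_r(|\Delta_r|-\gamma)_+\le\|U_i(f)-U_i(f')\|_{L_1}\le\sqrt{6mB}\,\|U_i(f)-U_i(f')\|_{L_2}. \tag{11}$$

**Step 3: We show that $\operatorname{cost}(\Pi^\gamma)\le\sqrt6\,k\,\omega(\gamma)$.** The function $\vartheta(a,\cdot)-\vartheta(a',\cdot)$ has $L_1$ norm $|a-a'|$ and sup norm at most $|a-a'|/\gamma$. Hence

$$\|\varphi(a,\tau)-\varphi(a',\tau)\|_{L_2}\le|a-a'|/\sqrt\gamma,\qquad\varphi(0,\tau)=0. \tag{12}$$

Let $\mathcal H_j=\mathcal F_j$ in case (a) and $\mathcal H_j=\mathcal F_j\cup\{0\}$ in case (b). Put

$$Z_j=\max_{g\in\mathcal H_j}\frac1n\sum_i\langle\boldsymbol\xi_i,\varphi(g(x_i),\tau_{ij})\rangle.$$

By (12) and (F2), $\mathbb EZ_j\le\hat{\mathfrak G}_D(\mathcal H_j)/\sqrt\gamma$.

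In case (a), $w(U)\le\sum_j\mathbb EZ_j\le kG/\sqrt\gamma$.

In case (b), zero components contribute nothing and $Z_j\ge0$, so $w(U)\le k\,\mathbb E\max_jZ_j$. By (12), each $Z_j$ is $B/\sqrt{n\gamma}$-Lipschitz in $(\boldsymbol\xi_i)_i$. Thus (F3) again gives $w(U)\le kG/\sqrt\gamma$.

The claim now follows from (11).

**Step 4: We interpolate and sum the layers.** Interpret $(\Pi^\gamma)^{1/p}$ as $I^\gamma$ when $p=\infty$. For any $t>0$, considering the cases $\Pi^\gamma\le t$ and $\Pi^\gamma>t$ gives

$$(\Pi^\gamma)^{1/p}\le t^{1/p}I^\gamma+t^{1/p-1}\Pi^\gamma.$$

Choose $t=k\omega(\gamma)/\kappa(\gamma)$. Steps 1 and 3 and Lemma B.3(ii) bound the cost of the left side by $Ck^{1/p}\kappa(\gamma)^{1-1/p}\omega(\gamma)^{1/p}$. The inequality $(\Pi^\gamma)^{1/p}\le(2k)^{1/p}I^\gamma$ also bounds it by $2k^{1/p}\kappa(\gamma)$. Therefore

$$\operatorname{cost}\big(\gamma(\Pi^\gamma)^{1/p}\big)\le Ck^{1/p}h(\gamma).$$

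Let $\gamma_s=2^{-s}B$. Split $\Delta$ into the layers $2\gamma_s<|\Delta_r|\le4\gamma_s$, $s\in[S]$, and a remainder. This gives

$$\mathsf d\le2\gamma_S(2k)^{1/p}+\sum_{s=1}^S4\gamma_s(\Pi^{\gamma_s})^{1/p}.$$

Apply Lemma B.3(ii) and let $S\to\infty$. □

### C.2. Proofs of Lemmas 3.4 and 3.7

Apply (6) to $\mathcal P(\mathcal F)$ on its $nc$ points. For $B/n\le\gamma\le B$, the logarithm in (6) is at most $2\lambda$. Hence $\Gamma_0=C\Gamma$ is admissible for a sufficiently large $C$.

Use Lemma C.1(a) with $G=\bar G$, taking a limit if $\bar G=0$. Put $\gamma_*=(mB\bar G^2)^{1/3}$, so that $\omega(\gamma)=(\gamma_*/\gamma)^{3/2}$.

If $1\le p<3/2$, then

$$h(\gamma)\le\gamma\min\{1,\omega(\gamma)\}^{1/p}=\gamma_*\min\Big\{\frac\gamma{\gamma_*},\Big(\frac{\gamma_*}\gamma\Big)^{\frac3{2p}-1}\Big\}.$$

If $3/2<p<\infty$, then

$$h(\gamma)\le\gamma\,\kappa(\gamma)^{1-\frac1p}\omega(\gamma)^{\frac1p}=\gamma_*^{\frac3{2p}}\,\Gamma_0^{1-\frac3{2p}}\min\Big\{\Big(\frac\gamma{\Gamma_0}\Big)^{1-\frac3{2p}},\Big(\frac{\Gamma_0}\gamma\Big)^{\frac1{2p}}\Big\}.$$

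In each case, the sum in (10) is bounded by two geometric series whose ratios depend only on $p$. With (9), this proves Lemma 3.7. Taking $p=2$ and using $\Gamma\le B$ proves Lemma 3.4. □

### C.3. Proof of Theorem 3.5

The first assertion follows from (F1) and Lemma 3.4.

For $\mathcal W_\infty$, take $B=\Lambda A$. Cauchy–Schwarz and Jensen's inequality bound both $\hat{\mathfrak R}_D(\mathcal F_j)$ and $\hat{\mathfrak G}_D(\mathcal F_j)$ by $B/\sqrt n$. If label $j$ occurs $n_j$ times among $nc$ points of $[c]\times\mathcal X$, the same argument bounds the complexity of $\mathcal P(\mathcal F)$ on those points by

$$\frac B{nc}\sum_j\sqrt{n_j}\le\frac B{\sqrt n}.$$

Thus $\Gamma\le B\min\{1,2\lambda\sqrt{c/n}\}$, and Lemma 3.4 gives the last two entries of (4). The second entry follows from (2). The first follows from $|L(f(x),y)-L(0,y)|\le\mu\sqrt cB$. □

### C.4. Proof of Theorem 3.8

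**Step 1: Functions with few nonzero components.** Consider a finite class whose members have components in $\mathcal G$, at most $k\le c$ of them nonzero. We claim that

$$\operatorname{cost}(\mathsf d)\le C\lambda^{5/2}A\,k^{1/p}\,\Psi_p(k,m,N). \tag{13}$$

For a sufficiently large absolute constant $C_0\ge1$, put

$$N'=\frac N{(C_0\lambda)^2},\qquad B=A,\qquad G=\frac A{\sqrt{N'}},\qquad\Gamma_0=A\min\{1,\sqrt{k/N'}\}.$$

Condition (b) of Lemma C.1 holds by Lemma B.1 and $N\le n$.

To check admissibility, it suffices to consider $\Gamma_0\le\gamma<A$. In this range $\gamma\ge A/\sqrt n$. Cover the projection class by choosing $k$ labels that contain the support, and then a cover element of $\mathcal G$ for each. By (6), the logarithm of the size of this cover is at most

$$k\log c+\frac{Ckn A^2\lambda^2}{N\gamma^2}\le\frac{nkA^2}{N'\gamma^2}=\frac{n\Gamma_0^2}{\gamma^2}.$$

Write $\Psi'=\Psi_p(k,m,N')$. For $\gamma\le\Gamma_0$, definition (5) gives $h(\gamma)\le A\Psi'$. For $\gamma\ge\Gamma_0$, the function $h=\Gamma_0\min\{1,\omega/\kappa\}^{1/p}$ is nonincreasing. Hence $h(\gamma)\le\min\{\gamma,A\Psi'\}$ for all $\gamma$.

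Choosing $\gamma=n^{-1/2}$ in (5) shows that $\Psi'\ge n^{-1/2}$. So at most $C\lambda$ indices $s$ have $2^{-s}\ge\Psi'$, and the remaining terms of (10) are bounded by a geometric series. This gives

$$\operatorname{cost}(\mathsf d)\le C\lambda^{3/2}Ak^{1/p}\Psi'.$$

Finally, let $a=C_0\lambda$. If $\gamma$ is feasible in (5) for $N'$, then $\gamma/a$ is feasible for $N$, and $N(\gamma/a)^3\le N'\gamma^3$. Thus $\Psi'\le a\Psi_p(k,m,N)$, which proves (13).

**Step 2: Splitting into blocks.** Fix a representation $f_j=a_jg_j$ for each $f\in\mathcal F$, and rank the coefficients in decreasing order. For $0\le l\le\log_2c$, let $V_l(f)$ be the set of labels with ranks in $[2^l,2^{l+1})$. Let $f^l$ agree with $f$ on $V_l(f)$ and vanish elsewhere.

The coefficient of rank $r$ is at most $\Lambda r^{-1/q}$. Hence $f^l/(\Lambda2^{-l/q})$ has components in $\mathcal G$, at most $2^l$ of them nonzero. Define $\mathsf d_i^l(f,f')=\mathsf d_i(f^l,f'^l)$. Composing the maps in (8) with $f\mapsto f^l$ and using (13) gives

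$$\operatorname{cost}(\mathsf d^l)\le C\lambda^{5/2}\Lambda A\,\Phi_{p,q}(c,m,N). \tag{14}$$

**Step 3: Merging the matchings.** We show that $\mathsf d\le3\sum_l\mathsf d^l$. Fix $i,f,f'$, write $v=f(x_i)$ and $v'=f'(x_i)$, and let $\pi_l$ attain $\mathsf d_i^l(f,f')$.

Keep the pairs $(j,\pi_l(j))$ that lie in $V_l(f)\times V_l(f')$. Over all $l$, they form a type-preserving partial matching. Extend it to a type-preserving permutation $\pi$. The vector $(v_j-v'_{\pi(j)})_j$ is a sum of three vectors: the differences on kept pairs, the remaining entries of $v$, and the negatives of the remaining entries of $v'$.

A remaining label $j\in V_l(f)$ was matched by $\pi_l$ to a zero of $f'^l(x_i)$. So $v_j$ is itself an entry of the difference vector that defines $\mathsf d_i^l(f,f')$. The same holds, up to sign, for the remaining entries of $v'$. Each of the three vectors therefore has norm at most $\sum_l\mathsf d_i^l(f,f')$.

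There are at most $C\lambda$ blocks. Lemma B.3(ii), (14) and (9) now give the stated bound on $\hat{\mathfrak R}_D(\mathcal L)$, and (F1) gives the generalization bound. For $\mathcal W_q$, take $\mathcal G=\{\langle w,\phi(\cdot)\rangle:\|w\|_2\le1\}$, which satisfies $\widetilde{\mathfrak R}_n(\mathcal G)\le A/\sqrt n$. □

## D. Lower Bounds for Multi-Label Learning

### D.1. A Coding Lemma

We write $\odot$ for the coordinatewise product.

**Lemma D.1.** *Let $K\ge1$ be an integer and $J=\max\{1,\lfloor K/24\rfloor\}$. There are vectors $z_1,\dots,z_J\in\{\pm1\}^K$, a map $\zeta:\{\pm1\}^J\to\{\pm1\}^K$, and an odd function $\psi:\mathbb R^K\to[-1,1]$ that is $4/K$-Lipschitz for the $\ell_1$ norm, such that*

$$\psi\big(s_r\,z_r\odot\zeta(s)\big)=1\qquad\text{for all }s\in\{\pm1\}^J,\ r\in[J].$$

*Proof.* We first arrange that any two members of $\mathcal A=\{s_rz_r\odot\zeta(s)\}_{s,r}$ have inner product at least $-K/2$.

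If $K<24$, take $z_1=\mathbf 1$ and $\zeta(s)=s\mathbf 1$. Otherwise, choose all $z_r$ and $\zeta(s)$ independently and uniformly. For distinct index pairs $(s,r)$ and $(s',r')$, the coordinatewise product of the two members is uniform on $\{\pm1\}^K$. By Hoeffding's inequality, they violate the requirement with probability at most $e^{-K/8}$. There are fewer than $(J2^J)^2\le2^{4J}\le e^{K/8}$ such pairs, so a good choice exists.

For $a,a'\in\mathcal A$ we then have $\|a+a'\|_1=K+\langle a,a'\rangle\ge K/2$. Let $\psi(S)$ be

$$\frac2K\big(\operatorname{dist}_{\ell_1}(S,-\mathcal A)-\operatorname{dist}_{\ell_1}(S,\mathcal A)\big),$$

clipped to $[-1,1]$. It has all the required properties. □

### D.2. Proof of Theorem 4.1

**Step 1: Parameters.** Choose $k$ and $\gamma$ attaining the maxima in (5) with $N=n$. The inner objective equals $\gamma$ on $(0,n^{-1/2}]$, and this interval is feasible. Hence $n^{-1/2}\le\gamma\le1$ and $k\ge n\gamma^2$. Put

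$$H=\lfloor1/\gamma\rfloor,\quad K=\min\{k,mH\},\quad b=\lfloor k/K\rfloor,\quad T=\max\Big\{1,\Big\lfloor\frac{n\gamma^3}{256m}\Big\rfloor\Big\},\quad Q=\Big\lceil\frac{2^{18}}{\gamma^2}\Big\rceil.$$

Take $J,z_r,\zeta,\psi$ from Lemma D.1. We have $Q+1\le d$ and $k/2\le Kb\le k$. We also claim that

$$\big(T=1\ \text{ or }\ b\ge128T\big)\qquad\text{and}\qquad QTJ\ge4n. \tag{15}$$

If $T>1$, then $b\ge k/(2K)\ge k\gamma/(2m)\ge n\gamma^3/(2m)\ge128T$.

For the second claim, if $K=k$ then $KT\ge n\gamma^2$. Otherwise $K\ge m/(2\gamma)$ and $T\ge n\gamma^3/(512m)$. In both cases $KT\ge n\gamma^2/1024$. Since $J\ge K/48$, we get $QTJ\ge256n/48\ge4n$.

Finally, set

$$\rho=\tfrac12\Lambda Ak^{-1/q},\qquad\eta=\frac1{4\sqrt Q},\qquad\beta=\frac1T\mathbb E|\epsilon_1+\dots+\epsilon_T|,\qquad\varepsilon=\mu\rho\eta\Big(\frac{Kb\beta}4\Big)^{1/p}.$$

By (F4), $\beta\ge(2T)^{-1/2}$. Also $\eta\ge2^{-12}\gamma$ and $T\le\max\{1,n\gamma^3/m\}$. Therefore

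$$\varepsilon\ge2^{-17}\mu\Lambda A\,k^{\frac1p-\frac1q}\,\gamma\,T^{-\frac1{2p}}\ge2^{-17}\mu\Lambda A\,\Phi_{p,q}(c,m,n). \tag{16}$$

**Step 2: The loss.** Choose disjoint cells $C_1,\dots,C_K\subseteq[c]$ of size $b$, and give them distinct pairs $(g_l,h_l)\in[m]\times[H]$. Place the labels of $C_l$ in group $g_l$, and all other labels in group $1$.

Since $\eta\le1/(4H)$, distinct elements of

$$\Sigma=\{0\}\cup\{\rho(h/H\pm\eta):h\in[H]\}$$

differ by at least $2\rho\eta$. Let $\chi_h$ equal $\pm1$ at $\rho(h/H\pm\eta)$ and $0$ elsewhere on $\Sigma$. For $v\in\Sigma^c$, define $S(v,y)\in\mathbb R^K$ by

$$S_l(v,y)=\frac1{b\beta}\sum_{j\text{ in group }g_l}y_j\,\chi_{h_l}(v_j).$$

Each label contributes to at most one coordinate of $S$. So if $v,v'\in\Sigma^c$ differ in $u\ge1$ positions, then $\|S(v,y)-S(v',y)\|_1\le2u/(b\beta)$. Consequently,

$$\varepsilon\,|\psi(S(v,y))-\psi(S(v',y))|\le2\varepsilon\min\Big\{1,\frac{4u}{Kb\beta}\Big\}\le2\varepsilon\Big(\frac{4u}{Kb\beta}\Big)^{1/p}=2\mu\rho\eta\,u^{1/p}\le\mu\|v-v'\|_p.$$

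The extension of McShane (1934),

$$E(v,y)=\min_{v'\in\Sigma^c}\big(\varepsilon\psi(S(v',y))+\mu\|v-v'\|_p\big),\qquad v\in\mathbb R^c,$$

is therefore $\mu$-Lipschitz and agrees with $\varepsilon\psi(S(v,y))$ on $\Sigma^c$. It inherits from $S$ the invariance under joint permutations within groups. Define

$$L(v,y)=\varepsilon-\operatorname{clip}_{[-\varepsilon,\varepsilon]}\Big(\frac{E(v,y)-E(v,-y)}2\Big).$$

This loss satisfies Assumption 3.2 and takes values in $[0,2\varepsilon]$. Since $\psi$ is odd and $S(v,-y)=-S(v,y)$,

$$L(v,y)+L(v,-y)=2\varepsilon\quad(v\in\mathbb R^c),\qquad L(v,y)=\varepsilon\big(1-\psi(S(v,y))\big)\quad(v\in\Sigma^c). \tag{17}$$

**Step 3: A random distribution.** Let $e_0,\dots,e_Q$ be orthonormal in $\mathbb R^d$. Draw independent uniform signs $\omega_{j,t}$ for $j\in[c]$ and $t\in[T]$. For each index $\iota=(a,t,r)\in[Q]\times[T]\times[J]$, put

$$x_\iota=\frac A{\sqrt2}(e_0+e_a),\qquad y_{\iota,j}=\begin{cases}z_{r,l}\,\omega_{j,t},&j\in C_l,\\1,&j\notin\bigcup_lC_l.\end{cases}$$

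Draw further independent uniform signs $\sigma_\iota$. The distribution $P_{\omega,\sigma}$ picks $\iota$ uniformly and returns $(x_\iota,\sigma_\iota y_\iota)$. The loss does not depend on $\omega$ or $\sigma$.

**Step 4: The class contains a good predictor.** Write $\sigma_{a,t}=(\sigma_{a,t,r})_{r\in[J]}$ and let $\operatorname{sgn}(0)=1$. For $j\in C_l$, define

$$u_{a,j}=\operatorname{sgn}\Big(\sum_{t=1}^T\zeta_l(\sigma_{a,t})\,\omega_{j,t}\Big),\qquad w_j=\frac{\sqrt2\rho}A\Big(\frac{h_l}He_0+\eta\sum_{a=1}^Qu_{a,j}e_a\Big).$$

Set all other weights to zero. At most $k$ weight vectors are nonzero, and each has norm at most $2\rho/A=\Lambda k^{-1/q}$. So the resulting predictor $f$ lies in $\mathcal W_q$.

For $\iota=(a,t,r)$ and $j\in C_l$, we have $f_j(x_\iota)=\rho(h_l/H+\eta u_{a,j})$. Thus $f(x_\iota)\in\Sigma^c$, and

$$S_l(f(x_\iota),\sigma_\iota y_\iota)=\frac{\sigma_\iota z_{r,l}}{b\beta}\sum_{j\in C_l}\omega_{j,t}\,u_{a,j}. \tag{18}$$

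Fix $\sigma$. The variables $\zeta_l(\sigma_{a,t})\omega_{j,t}$, $t\in[T]$, are independent uniform signs. By exchangeability,

$$\mathbb E_\omega[\omega_{j,t}u_{a,j}]=\beta\,\zeta_l(\sigma_{a,t}).$$

The mean of the vector in (18) is therefore $\sigma_\iota z_r\odot\zeta(\sigma_{a,t})$. At this point $\psi$ equals $1$, by Lemma D.1.

If $T=1$, then (18) does not depend on $\omega$. Otherwise its summands are independent signs, and by (15) its standard deviation is at most

$$\frac1{\beta\sqrt b}\le\sqrt{\frac{2T}b}\le\frac18.$$

In both cases, the Lipschitz property of $\psi$ gives

$$\mathbb E_\omega\,\psi\big(S(f(x_\iota),\sigma_\iota y_\iota)\big)\ge1-\frac4K\cdot\frac K8=\frac12.$$

By (17), $\mathbb E_{\omega,\sigma}R^*\le\varepsilon/2$.

**Step 5: No algorithm finds one.** Condition on $\omega$, the sampled indices, their signs and the internal randomness of the algorithm. These determine $\hat f$. For every unsampled index $\iota$, the sign $\sigma_\iota$ is still uniform. By (17), the conditional mean of $L(\hat f(x_\iota),\sigma_\iota y_\iota)$ is then $\varepsilon$.

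By (15), at least three quarters of the indices are unsampled. Since $L\ge0$, we obtain $\mathbb ER(\hat f)\ge3\varepsilon/4$. Together with Step 4, this shows that some $(\omega,\sigma)$ gives expected excess risk at least $\varepsilon/4$. Inequality (16) proves the first assertion.

For the second, apply the first to an empirical risk minimizer over the compact class $\mathcal W_q$. It satisfies $\mathbb E\widehat R_D(\hat f)\le R^*$, so

$$\mathbb E\sup_{f\in\mathcal W_q}\big(R(f)-\widehat R_D(f)\big)\ge\mathbb ER(\hat f)-R^*.\qquad\square$$
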